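# Certainty Equivalence Strategies in Repeated Games: A Short Proof of the Logarithmic and Bounded Loss Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns a repeated zero-sum matrix game whose reward distributions depend on a parameter unknown to player 1. Shimkin and Shwartz proved that Certainty Equivalence, applied with a value-biased Maximum Likelihood Estimator, keeps the worst-case loss logarithmic in the horizon, and keeps it bounded under a further condition on the model. We give a short, self-contained proof of both results under their original hypotheses, with explicit bounds for every horizon. The proof counts the stages which distinguish the true parameter from a present or future estimate. Its only probabilistic tools are Markov's inequality and the maximal inequality for nonnegative supermartingales.

## 1 Introduction

This paper revisits a problem of learning against an informed opponent, posed by Shimkin and Shwartz [9]. One matrix game out of a known finite family is played repeatedly. Rewards are random, and actions and rewards are observed. Player 2 knows which game is being played, and player 1 does not. The *loss* of player 1 over $n$ stages is the amount by which his expected total reward falls short of $n$ times the value of the true game. This criterion comes from the theory of bandits and adaptive control ([5], [1]).

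A Certainty Equivalence strategy estimates the game at each stage and plays optimally for the estimate. With the Maximum Likelihood Estimator (MLE) the loss may grow linearly. Building on an idea of Kumar and Becker [4], the authors of [9] therefore select the game of highest value among those whose likelihood is within a factor $K_t$ of the maximum. Their main result has two parts. The worst-case loss is always $O(\log K_n)$ (their Theorem 5.1), and it is bounded under a condition called $C_2$ (their Theorem 5.2).

The second part is the harder one. Its proof in [9], the only one known to us, passes through nine lemmas. It truncates the log-likelihood ratio, embeds the game in an auxiliary controlled process, and obtains deviation bounds for that process by dynamic programming. It then studies the positive excursions of the cumulative loss, and sums the probabilities of three families of events over time.

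The proof given here has two short lemmas and needs none of these steps. Let $T$ be the last stage, up to the horizon, at which the estimate has a higher value than the true game. We set aside certain exceptional stages, whose expected number is $O(1+E\log K_T)$. No other stage has a positive loss, and this is the first part. Under $C_2$, every other stage up to $T$ yields a gain of at least some $\delta>0$. The loss is then at most $O(1+E\log K_T)-\delta\,ET$, which is bounded above whatever the distribution of $T$ may be.

Several ingredients are borrowed. The one-stage relations between reward and information, and the bound on how often the value is underestimated, come from Lemmas 5.1, 5.2 and 6.1 of [9]; what we need of them is proved again below. Taking the square root of the likelihood ratio is a standard device in estimation theory (see [13], and [2] for adaptively collected data). Bounds of that kind underlie the analysis of Optimistic MLE [7], an algorithm of the same form as the value-biased rule. Looking at the last time an alternative is selected is a familiar step in bandit theory, used for games in [3]. Thus our proof of the logarithmic bound is a combination of known methods.

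The contribution lies in the proof of bounded loss. The closest other work is that of Lattimore and Munos [6], who treat an optimistic rule in a one-player problem. There too, information which grows linearly overtakes a logarithmic threshold, but the proof sums tail probabilities over time, as in [9]. Here we classify each stage by means of the estimates made *after* it, and evaluate the threshold at $T$. Both parts of the theorem then follow from the same count. Recent work on matrix games with an arbitrary unknown payoff matrix ([8], [14]) deals with other strategies and gives larger rates.

Section 2 sets up the model, and Section 3 proves the counting lemma. Section 4 applies it to the unbiased MLE; that section is not needed later. The main results are stated in Section 5, where the first is proved, and the second is proved in Section 6. Section 7 contains some complements. Theorems carry the same numbers as in [9].

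*Notation:* For a matrix $M$ and a mixed action $x$, we write $M(x,j)=\sum_i x_iM(i,j)$. The indicator of an event is $\mathbf 1\{\cdot\}$.

## 2 The Model

The action sets $\mathcal I,\mathcal J$, the parameter set $\Theta$ and the reward set $\mathcal A\subset\mathbb R$ are finite. Each triple $(\theta,i,j)$ has a reward distribution $p_{\theta,i,j}$ on $\mathcal A$, with mean $A_\theta(i,j)$. These distributions need not have a common support. Let $v(\theta)$ be the value of the matrix game $A_\theta$. Fix any optimal mixed action $x^*(\theta)$ of player 1, the maximizer, so that

$$A_\theta(x^*(\theta),j)\ge v(\theta)\qquad\text{for all } j. \tag{2.1}$$

The true parameter is $\theta_0$. Before stage $t$ both players know the history $h_t=(i_s,j_s,a_s)_{s<t}$. A strategy $\sigma$ of player 1 assigns to $h_t$ a mixed action $x_t$, from which $i_t$ is drawn. Player 2 draws $j_t$ independently, given $h_t$, according to a strategy $\tau$ which may depend on $\theta_0$ and on the horizon. The reward $a_t$ is then drawn from $p_{\theta_0,i_t,j_t}$. Writing $P$ and $E$ for the resulting probability and expectation, we have

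$$P\{i_t=i,\ a_t=a\mid h_t,j_t\}=x_{t,i}\,p_{\theta_0,i,j_t}(a). \tag{2.2}$$

Put $d_t=v(\theta_0)-A_{\theta_0}(x_t,j_t)$, and note that $d_t\le D:=\max\mathcal A-\min\mathcal A$. The *worst-case loss* is

$$L_n^\sigma(\theta_0)=\sup_\tau E\Big(nv(\theta_0)-\sum_{t=1}^n a_t\Big)=\sup_\tau E\sum_{t=1}^n d_t, \tag{2.3}$$

where the second equality follows from (2.2).

We say that $\theta$ and $\theta'$ *agree at* $(x,j)$ if $p_{\theta,i,j}=p_{\theta',i,j}$ for every $i$ with $x_i>0$. This is an equivalence relation, and it implies $A_\theta(x,j)=A_{\theta'}(x,j)$. The hypotheses in [9] are written with an information divergence $I_{\theta,\theta'}(x,j)\ge0$, which vanishes exactly when $\theta$ and $\theta'$ agree at $(x,j)$. We shall state the same hypotheses in terms of agreement.

Finally, the likelihood and the log-likelihood ratio are

$$\lambda_t(\theta)=\prod_{s=1}^t p_{\theta,i_s,j_s}(a_s),\qquad \Lambda_t(\theta)=\log\frac{\lambda_t(\theta_0)}{\lambda_t(\theta)},$$

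with $\lambda_0\equiv1$. Almost surely $\lambda_t(\theta_0)>0$ for all $t$, so that $\Lambda_t(\theta)$ is well defined in $(-\infty,+\infty]$.

## 3 Preliminaries: Counting the Revealing Stages

Let $\tilde\theta_t$ be any estimate of $\theta_0$ computed from $h_t$, and let player 1 use $x_t=x^*(\tilde\theta_t)$. Fix a horizon $n$ and a strategy $\tau$.

**Definition.** A stage $t\le n$ is *quiet* if the parameters $\theta_0,\tilde\theta_t,\tilde\theta_{t+1},\dots,\tilde\theta_n$ all agree at $(x_t,j_t)$. Otherwise it is *revealing*.

Let $R_n$ be the number of revealing stages, and let

$$\Gamma_n=\max_{1\le s\le n}\Lambda_{s-1}(\tilde\theta_s).$$

Since $\Lambda_0\equiv0$, we have $\Gamma_n\ge0$.

We use Ville's maximal inequality [12]: *a nonnegative supermartingale with $Z_0=1$ satisfies $P\{\sup_t Z_t>z\}\le 1/z$ for every $z>0$.* This is Markov's inequality applied to the process stopped when it first exceeds $z$.

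**Lemma 3.1** *There is a constant $C$, independent of the estimator, of $\tau$ and of $n$, such that*

$$E R_n\le C\,(1+E\,\Gamma_n).$$

**Proof:** The number

$$\rho_\theta(x,j)=\sum_{i,a}x_i\sqrt{p_{\theta_0,i,j}(a)\,p_{\theta,i,j}(a)}=1-\frac12\sum_{i,a}x_i\Big(\sqrt{p_{\theta_0,i,j}(a)}-\sqrt{p_{\theta,i,j}(a)}\Big)^2$$

equals $1$ if $\theta$ and $\theta_0$ agree at $(x,j)$, and is less than $1$ otherwise. Player 1 uses only the finitely many mixed actions $x^*(\cdot)$. Hence there is a constant $c>0$ such that $\rho_\theta(x_t,j_t)\le e^{-c}$ whenever $\theta$ and $\theta_0$ disagree at $(x_t,j_t)$.

Let $N_t(\theta)$ be the number of stages up to $t$ at which they disagree, and put

$$Z_t=e^{cN_t(\theta)}\sqrt{\lambda_t(\theta)/\lambda_t(\theta_0)}.$$

Then $Z_0=1$. Since $N_t(\theta)$ is determined by $(h_t,j_t)$, (2.2) gives

$$E(Z_t\mid h_t,j_t)=Z_{t-1}\,e^{c(N_t(\theta)-N_{t-1}(\theta))}\rho_\theta(x_t,j_t)\le Z_{t-1}.$$

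By the maximal inequality, the nonnegative variable $W_\theta=\sup_{t\ge0}\log Z_t$ satisfies $P\{W_\theta>u\}\le e^{-u}$, so that $EW_\theta\le1$. By the definition of $W_\theta$,

$$cN_t(\theta)\le W_\theta+\tfrac12\Lambda_t(\theta)\qquad\text{for all } t\ge0. \tag{3.1}$$

Suppose that $\theta$ occurs among $\tilde\theta_1,\dots,\tilde\theta_n$, for the last time at stage $s$. The number of stages which are revealing on account of $\theta$ is then

$$N_s(\theta)\le1+N_{s-1}(\theta)\le 1+\frac{W_\theta+\Gamma_n/2}{c}.$$

Sum over $\theta$ and take expectations. The lemma follows with $C=|\Theta|(1+1/c)$. □

**Remark:** Whether a stage is quiet depends on the future, and $s$ is not a stopping time. This is harmless, because (3.1) holds for all $t$ simultaneously. Below, too, quiet stages enter only in inequalities along a sample path, and we never condition on them.

## 4 The Strategy Based on the MLE

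Let $\hat\theta_t$ maximize $\lambda_{t-1}(\theta)$ over $\Theta$, with any fixed rule for ties.

**Strategy $\hat\sigma$:** $x_t=x^*(\hat\theta_t)$.

**Condition $C_1(\theta_0)$:** Whenever $\theta$ and $\theta_0$ agree at $(x^*(\theta),j)$, we have $A_{\theta_0}(x^*(\theta),j)\ge v(\theta_0)$.

**Theorem 4.1** *For every $\theta_0$ which satisfies $C_1(\theta_0)$, we have $L_n^{\hat\sigma}(\theta_0)\le DC$ for all $n$.*

**Proof:** The condition gives $d_t\le0$ at quiet stages, so $\sum_{t\le n}d_t\le DR_n$. For the MLE, $\Gamma_n=0$. Apply Lemma 3.1 and (2.3). □

One-player counterparts of this condition, and the failure of the MLE in their absence, are studied in [11].

## 5 The Strategy Based on the Value-Biased MLE

As in [9], let $\{K_n\}_{n\ge1}$ satisfy

$$1\le K_n\uparrow\infty,\qquad \log K_n=o(n),\qquad \kappa:=\sum_{n\ge1}K_n^{-1}<\infty, \tag{5.1}$$

and put $K_0=1$. The set of likely parameters at stage $t$ is

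$$\hat\Theta_t=\Big\{\theta:\ K_t\,\lambda_{t-1}(\theta)\ge\max_{\theta'}\lambda_{t-1}(\theta')\Big\}.$$

The *value-biased MLE* $\bar\theta_t$ is a member of $\hat\Theta_t$ of highest value. Ties go to the larger likelihood, and any remaining ties are settled by a fixed rule.

**Strategy $\bar\sigma$:** $x_t=x^*(\bar\theta_t)$.

Fix $n$ and $\tau$, and apply Section 3 with $\tilde\theta_t=\bar\theta_t$. Call a stage $t\le n$ *low* if $v(\bar\theta_t)<v(\theta_0)$, and *high* if $v(\bar\theta_t)>v(\theta_0)$. Let $T\le n$ be the last high stage, with $T=0$ if there is none. A stage is *exceptional* if it is revealing or low, and *regular* otherwise. Let $B_n$ be the number of exceptional stages.

**Lemma 5.1** *With $Q=C+|\Theta|\kappa$, we have $EB_n\le Q+C\,E\log K_T$.*

**Proof:** Suppose that $\Lambda_{s-1}(\bar\theta_s)>0$ for some $s\le n$. Then $\theta_0$ has a larger likelihood than $\bar\theta_s$, so it also belongs to $\hat\Theta_s$. As $\bar\theta_s$ was preferred to it, stage $s$ must be high. Hence $s\le T$, and $\bar\theta_s\in\hat\Theta_s$ gives

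$$\Lambda_{s-1}(\bar\theta_s)\le\log K_s\le\log K_T.$$

Thus $\Gamma_n\le\log K_T$, and $ER_n\le C+C\,E\log K_T$ by Lemma 3.1.

If stage $t$ is low, then $\theta_0\notin\hat\Theta_t$, so that $\lambda_{t-1}(\theta)/\lambda_{t-1}(\theta_0)>K_t$ for some $\theta$. For fixed $\theta$ this ratio has mean at most $1$, since by (2.2) each of its factors has conditional mean at most $1$. By Markov's inequality, stage $t$ is low with probability at most $|\Theta|/K_t$. The expected number of low stages is therefore at most $|\Theta|\kappa$. □

The first main result requires no condition on the model.

**Theorem 5.1** *For every $\theta_0$ and every $n$,*

$$L_n^{\bar\sigma}(\theta_0)\le DQ+DC\log K_n.$$

*Hence $\limsup_n L_n^{\bar\sigma}(\theta_0)/\log K_n\le\beta(\theta_0)$ with $\beta(\theta_0)=DC$. For $K_n=n^{1+\epsilon}$, $\epsilon>0$, the bound is $O(\log n)$.*

**Proof:** At a regular stage, $\bar\theta_t$ agrees with $\theta_0$ at $(x_t,j_t)$, and its value is at least $v(\theta_0)$. By (2.1),

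$$d_t=v(\theta_0)-A_{\bar\theta_t}(x^*(\bar\theta_t),j_t)\ \le\ v(\theta_0)-v(\bar\theta_t)\ \le\ 0. \tag{5.2}$$

Therefore $\sum_{t\le n}d_t\le DB_n$. Apply Lemma 5.1 and (2.3), noting that $K_T\le K_n$. □

The second main result uses the following conditions of [9].

**Condition $C_3(\theta)$:** Whenever $\theta$ agrees at $(x^*(\theta),j)$ with some parameter of strictly higher value, we have $A_\theta(x^*(\theta),j)>v(\theta)$.

**Condition $C_2(\theta_0)$:** $C_3(\theta)$ holds for all $\theta$ with $v(\theta)=v(\theta_0)$.

**Condition $C_2$:** All parameters $\theta_0$ satisfy $C_2(\theta_0)$.

Let $\delta$ be the smallest positive number of the form $A_{\theta_0}(x^*(\theta),j)-v(\theta_0)$, with $\delta=1$ if there is none. Thus $d_t<0$ implies $d_t\le-\delta$.

**Theorem 5.2**

*(i) Under $C_2(\theta_0)$, for every $n$,*

$$L_n^{\bar\sigma}(\theta_0)\le (D+\delta)Q+\sup_{m\ge0}\big\{(D+\delta)C\log K_m-\delta m\big\}<\infty. \tag{5.3}$$

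*(ii) Under $C_2$, we have $\sup_n L_n^{\bar\sigma}(\theta_0)<\infty$ for all $\theta_0$.*

The proof is given in Section 6.

**Remark:** Condition $C_2(\theta_0)$ includes the case $\theta=\theta_0$. This is how it is described in words in [9], and how it is used in Lemma 6.1(ii) there, although the set $S(\theta_0)$ named in its statement omits $\theta_0$. The theorem would be false without this case.

To see this, take two parameters $\theta_0,\theta'$ and give player 2 a single action. Action 1 of player 1 always pays $1$. Action 2 pays $0$ under $\theta_0$, and pays $0$ or $4$ with equal probabilities under $\theta'$. The values are $1$ and $2$, so no other parameter has the value of $\theta_0$. Under $\theta_0$, after $m$ uses of action 2, strategy $\bar\sigma$ uses it again as soon as $K_t\ge2^m$. Each use costs $1$ and action 1 gains nothing, so the loss is unbounded.

## 6 Proof of Theorem 5.2

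Assume $C_2(\theta_0)$, and let $t\le T$ be a regular stage. We claim that one of the two inequalities in (5.2) is strict.

If $t$ is high, the second is strict. If not, then $v(\bar\theta_t)=v(\theta_0)<v(\bar\theta_T)$. Since $t$ is quiet and $t\le T\le n$, the parameters $\bar\theta_t$ and $\bar\theta_T$ agree at $(x^*(\bar\theta_t),j_t)$. Condition $C_3(\bar\theta_t)$ then makes the first inequality strict.

Thus $d_t\le-\delta$ at regular stages up to $T$. We also have $d_t\le0$ at regular stages after $T$, and $d_t\le D$ at all stages. Consequently

$$\sum_{t=1}^n d_t\le\sum_{t=1}^n\Big[(D+\delta)\,\mathbf 1\{t\text{ is exceptional}\}-\delta\,\mathbf 1\{t\le T\}\Big]=(D+\delta)B_n-\delta T.$$

By Lemma 5.1,

$$E\sum_{t=1}^n d_t\le(D+\delta)Q+E\big[(D+\delta)C\log K_T-\delta T\big].$$

The last expectation is at most the supremum in (5.3). That supremum depends on neither $n$ nor $\tau$, and it is finite because $\log K_m=o(m)$. This proves (i), and (ii) is (i) applied to each $\theta_0$. □

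## 7 Concluding Remarks

The three theorems of [9] have been obtained from one counting lemma. They hold for every sequence satisfying (5.1), against every strategy of player 2, and for any choice of the optimal actions $x^*(\theta)$. In [9] these actions are taken in the relative interior of the optimal set.

Theorem 5.1 of [9] asserts only that some coefficient $\beta(\theta_0)$ exists, and we chose ours for brevity. The proof in [9] yields a coefficient expressed through information divergences. We close by showing that the present method does at least as well, if stages are weighted rather than counted.

Fix $\theta$ with $v(\theta)\ge v(\theta_0)$, and put

$$g(j)=v(\theta_0)-A_{\theta_0}(x^*(\theta),j),\qquad I(j)=\sum_{i,a}x^*(\theta)_i\,p_{\theta_0,i,j}(a)\log\frac{p_{\theta_0,i,j}(a)}{p_{\theta,i,j}(a)}\in[0,\infty],$$

where terms of zero weight are omitted. The computation in (5.2) shows that $g(j)>0$ implies $I(j)>0$. Let $m_\theta$ be the largest ratio $g(j)/I(j)$ over the $j$ with $g(j)>0$, or $0$ if there are none. We claim that one may take

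$$\beta(\theta_0)=\sum_{\theta:\ v(\theta)>v(\theta_0)}m_\theta. \tag{7.1}$$

This is no larger than the coefficient from the proof in [9], where each term is replaced by a common upper bound.

Let $M>m_\theta$. For $0<\alpha<1$, put $\rho^{(\alpha)}(x,j)=\sum_{i,a}x_i\,p_{\theta_0,i,j}(a)^{1-\alpha}p_{\theta,i,j}(a)^\alpha$. This is at most $1$ by Hölder's inequality, and $-\alpha^{-1}\log\rho^{(\alpha)}(x^*(\theta),j)\to I(j)$ as $\alpha\downarrow0$. We may therefore fix $\alpha$ so small that $\rho^{(\alpha)}(x^*(\theta),j)\le e^{-\alpha g(j)/M}$ whenever $g(j)>0$.

Let $S_t=\sum_{s\le t}\max(d_s,0)\,\mathbf 1\{\bar\theta_s=\theta\}$. By (2.2), $\exp\{\alpha(S_t/M-\Lambda_t(\theta))\}$ is a nonnegative supermartingale starting at $1$. As in (3.1), we get $S_t\le M(\Lambda_t(\theta)+W/\alpha)$ for all $t$, with $W\ge0$ and $EW\le1$. Applying this just before the last selection of $\theta$ up to stage $n$ gives

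$$ES_n\le D+M/\alpha+M\log K_n.$$

If $v(\theta)=v(\theta_0)$, the last term may be dropped, since the proof of Lemma 5.1 shows that $\Lambda_{s-1}(\theta)\le0$ whenever $\bar\theta_s=\theta$. The low stages contribute at most $D|\Theta|\kappa$ to the loss. Summing over $\theta$, dividing by $\log K_n$, and letting first $n\to\infty$ and then each $M\downarrow m_\theta$ proves (7.1).

We do not claim that (7.1) is the best coefficient attainable by other strategies. Asymptotic optimality is the subject of [10].
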